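# ON THE TAILS AND THE DEPENDENCE COMPATIBLE WITH OPTIMAL GLOBAL RATES OF CONVERGENCE UNDER ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

A regression function on $[0,1]^d$, bounded by a known constant and having $k>d/2$ square integrable derivatives, is to be estimated from a stationary sample. The design is arbitrary, and the squared error is integrated against it.

Let an integrable function $Q\ge1$ bound the tail quantiles of $|Y|$, and let a null sequence with inverse $\tau$ bound the $\beta$–mixing coefficients. For all such bounds and all sample sizes we find the minimax risk, up to factors depending only on $k$ and $d$. The rate $n^{-2k/(2k+d)}$ is attainable if and only if
$$\int_0^1\big(\tau(u)Q(u)^2\big)^{2k/d}\,du<\infty .$$
For independent data this means $4k/d$ moments. If the integral diverges, every sequence of estimates misses the rate for some fixed process. If it converges, the rate is attained by an estimate which knows neither the smoothness, nor the tails, nor the dependence.

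The upper bounds rest on a reproducing kernel inequality valid for every design. The lower bounds come from a Poisson construction.

*AMS subject classifications.* Primary 62G08; secondary 62C20, 62G20, 60G10.

*Key words and phrases.* Absolute regularity, heavy tails, least squares, minimax lower bound, regression estimate, Sobolev space.

## 1 Introduction

**1.1 Scope of this article.** Kohler (2000) shows that a smoothing spline with data–driven parameters reaches the rate $n^{-2k/(2k+1)}$ of Stone (1982) for every design on $[0,1]$. Two assumptions on the data remain there: the response is bounded and the observations are independent. We determine how far they can be relaxed, separately or together, while the design stays arbitrary.

The answer differs from the one for regular designs. For independent data and a design density bounded away from zero, $EY^2<\infty$ is enough (Remark 4). For an arbitrary design on $[0,1]$ one needs $4k$ moments, so smoother functions require lighter tails. The reason is that a design may spread little probability over a large region, and large or repeated responses may occur precisely there.

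**1.2 The model.** Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary with values in $[0,1]^d\times\mathbb R$, and write $(X,Y)$ for $Z_0$. Let $\mu$ be the law of $X$ and $m(x)=E(Y|X=x)$. An estimate $m_n$ is computed from $Z_1,\dots,Z_n$. Its error is $\|m_n-m\|^2$, where $\|f\|^2=\int f^2d\mu$.

For an integer $k>d/2$ let $W_k$ be the $L_2$–Sobolev space of order $k$ on the cube. Its elements are taken to be continuous. Let $J_k^2(f)$ be the sum of $\int|\partial f|^2dx$ over all partial derivatives $\partial$ of order $k$, and put
$$\mathcal F(k,J)=\{f\in W_k:\ \|f\|_\infty\le1,\ J_k(f)\le J\}\qquad(J\ge1).$$

**1.3 How to measure tails and dependence?** Let $\beta(j)$ be the total variation distance between the joint law of $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge j}$ and the product of their laws. Let $\alpha(j)\le\beta(j)$ be the corresponding strong mixing coefficient.

Throughout, $Q:(0,1)\to[1,\infty)$ is nonincreasing, right continuous and integrable, and $b=(b_j)_{j\ge1}$ is a nonincreasing sequence in $[0,1]$ with limit zero. The class $\mathcal D(k,J,Q,b)$ consists of all processes for which $m$ has a version in $\mathcal F(k,J)$ and
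$$P[|Y|>Q(u)]\le u\quad(0<u<1),\qquad \beta(j)\le b_j\quad(j\ge1).\tag{1}$$
Replacing $\beta(j)$ by $\alpha(j)$ gives the larger class $\mathcal D_\alpha(k,J,Q,b)$. We set
$$\tau(u)=\min\{j\ge1:\ b_j\le u\},\qquad R(u)=\tau(u)Q(u)^2 .$$
Thus $\tau(u)>j$ if and only if $u<b_j$. Independent data correspond to $b=0$ and $\tau=1$.

**1.4 Unbounded responses.** Remark 3 of Kohler (2000) notes that exponential moments can replace boundedness, at the price of a penalty involving the unknown moment.

Later results for heavier tails mostly bound the noise uniformly in $x$. This holds for Chapter 11 of Györfi et al. (2002), Kuchibhotla and Patra (2022), Mollenhauer et al. (2025) and Li and Neykov (2026). Han and Wellner (2019) find a moment threshold for errors independent of $X$, but it concerns least squares rather than all estimates. Baraud and Maillard (2025) allow heteroscedastic heavy–tailed errors and work with absolute loss.

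Closest to our setting is Audibert (2009). Assuming only a bound on $E|Y|^q$, he obtains the optimal rate $((\log M)/n)^{q/(q+2)}$ for aggregating $M$ bounded functions. This exponent reappears in one regime of Corollary 1.

**1.5 Dependent data.** Doukhan, Massart and Rio (1994) identified a condition of the form $\int_0^1R<\infty$ as the sharp one for the central limit theorem. Baraud, Comte and Viennet (2001) treat adaptive regression for $\beta$–mixing data under conditions on the design density. Deb and Mukherjee (2024) derive upper bounds under polynomial mixing from bracketing entropy.

**1.6 Main result in this article.** Up to constants, the minimax risk over $\mathcal D(k,J,Q,b)$ is the smaller of $1$ and the solution $\lambda$ of
$$\lambda=\int_0^1\min\Big\{Q(u),\ \frac{R(u)}{N\lambda},\ \Big(\frac{R(u)}{N\lambda}\Big)^{2k/d}\Big\}\,du,\qquad N=\frac n{J^{d/k}} .$$
Stone's rate is attainable exactly when $R^{2k/d}$ is integrable.

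**1.7 What is new in this article?** To my knowledge the formula for the minimax risk, the integral test, and adaptation under that test are new. No regular variation of $Q$ or $b$ is assumed, and the formula loses no logarithm, even at the boundary.

The main new tool is Lemma 1, which replaces the covering numbers of Birman and Solomjak (1967). It concerns the regularized Christoffel function, whose asymptotics for designs with a density were studied by Pauwels, Bach and Vert (2018). The integral of this function is the effective dimension used by Caponnetto and De Vito (2007). We bound the integral of its power $2k/(2k-d)$, uniformly over all designs.

Several devices are borrowed. Choosing the truncation level and the time lag at a common quantile is standard (see Rio (2017)). Rare large values which persist in time drive the counterexamples of Doukhan, Massart and Rio (1994). Our lower bounds use Assouad's method, and the passage to one fixed process follows Antos, Györfi and Kohler (2000).

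**1.8 Notation.** We write
$$a=\frac{2k}d>1,\qquad r=\frac a{a-1},\qquad V=\Big(\int_0^1R^a\,du\Big)^{1/a}\in[1,\infty].$$
Constants $c,c_0,c_1,\dots$ are positive and depend only on $k$ and $d$. The value of $c$ may change between occurrences. $|S|$ is the Lebesgue measure of $S$. Dyadic cubes are taken so that each generation partitions $[0,1]^d$ and refines the preceding one. For a random vector $\xi$ put $Q_\xi(u)=\inf\{x\ge0:P[\|\xi\|>x]\le u\}$.

**1.9 Outline.** Section 2 defines the estimates and Section 3 states the results. Section 4 reduces them to three lemmas, proved in Sections 5, 6 and 7, and to a packing lemma, proved in the appendix.

## 2 Definition of the estimates

For known $k$ and $J$ let $m_{n,(k,J)}$ be a measurable minimizer of
$$\sum_{i=1}^n|Y_i-f(X_i)|^2\qquad\text{over } f\in\mathcal F(k,J).$$
It exists because $\mathcal F(k,J)$ is compact in the supremum norm. It does not involve $Q$ or $b$.

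To choose $k$ and $J$ from the data we avoid a penalty, whose size would depend on $Q$ and $b$. Enumerate the classes $\mathcal F(k,2^t)$, with integers $k>d/2$ and $t\ge0$, as $\mathcal F_1,\mathcal F_2,\dots$ in order of increasing $k+t$. Then $\mathcal F(k,2^t)$ has index at most $(k+t)^2$. Let $f_j$ be the least squares estimate over $\mathcal F_j$ based on the first $\lceil n/2\rceil$ observations.

Put $n_j=\lfloor n/(8j^2)\rfloor$, and let $j_n$ be the number of $j$ with $n_j\ge1$. Going forward through the remaining observations, for $j=j_n,j_n-1,\dots,1$, skip $n_j$ of them and call the next $n_j$ the $j$th block. There is room for this since $2\sum_j n_j\le n/2$.

Start with $g_{j_n+1}=0$. Let $g_j$ be whichever of $f_j$ and $g_{j+1}$ has the smaller sum of squared residuals on the $j$th block, taking $f_j$ in a tie. The adaptive estimate is
$$m_n^*=g_1 .$$

## 3 Main results

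For $s>0$ put
$$G_s=\min\{Q,R/s\},\qquad\Psi(s)=\int_0^1\min\{G_s,G_s^a\}\,du .$$
Since $Q\ge1$, the integrand equals $\min\{Q,R/s,(R/s)^a\}$. The function $\Psi$ is positive, bounded, continuous and nonincreasing. Hence for each $N>0$ the equation
$$\lambda=\Psi(N\lambda)$$
has a unique positive solution. We denote it by $\rho(N)$.

**Theorem 1** *Let $k>d/2$, $J\ge1$ and $n\ge1$, let $Q$ and $b$ be as in Section 1.3, and put $\mathcal D=\mathcal D(k,J,Q,b)$ and $\rho_n=\min\{1,\rho(n/J^{d/k})\}$. Then*
$$c_1\rho_n\ \le\ \inf_{m_n}\sup_{\mathcal D}E\|m_n-m\|^2\ \le\ \sup_{\mathcal D}E\|m_{n,(k,J)}-m\|^2\ \le\ c_2\rho_n .$$
*The same holds for $\mathcal D_\alpha(k,J,Q,b)$ with $c_2J^{d/(2k)}$ in place of $c_2$.*

**Theorem 2** *For all $k,J,n,Q,b$ as in Theorem 1 and every process in $\mathcal D(k,J,Q,b)$,*
$$E\|m_n^*-m\|^2\le c_3\Big(\rho(n/J^{d/k})+(1+\log J)^{10}\rho(n)\Big).$$

**Theorem 3** *Let $k>d/2$, and let $Q$ and $b$ be as in Section 1.3.*

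*(a) If $V<\infty$, then for all $n\ge1$, $J\ge1$ and every process in $\mathcal D(k,J,Q,b)$,*
$$E\|m_n^*-m\|^2\le c_4\,J^{2d/(2k+d)}\,(V/n)^{2k/(2k+d)} .$$

*(b) If $V=\infty$, then for every sequence of estimates there is a process in $\mathcal D(k,1,Q,b)$ with*
$$\limsup_{n\to\infty}\ n^{2k/(2k+d)}\,E\|m_n-m\|^2=\infty .$$

Power laws give an example.

**Corollary 1** *Fix $k>d/2$ and $J\ge1$. Let $Q(u)=u^{-1/q}$ with $1<q\le\infty$, and $b_j=j^{-\theta}$ with $0<\theta\le\infty$, where $\theta=\infty$ means $b=0$. Put $\gamma=2/q+1/\theta$. As $n\to\infty$, the minimax risk over $\mathcal D$ and over $\mathcal D_\alpha$ has the following exact order.*

| Range | Order |
|---|---|
| $\gamma<d/(2k)$ | $n^{-2k/(2k+d)}$ |
| $\gamma=d/(2k)$ | $n^{-2k/(2k+d)}(\log n)^{d/(2k+d)}$ |
| $d/(2k)<\gamma<1$ | $n^{-1/(1+\gamma)}$ |
| $\gamma=1$ and $q<\infty$ | $((\log n)/n)^{1/2}$ |
| $\gamma>1$, or $\gamma=1$ and $q=\infty$ | $n^{-(1-1/q)/(1+1/\theta)}$ |

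**Remark 1.** For independent data one may take $Q=\max\{1,Q_Y\}$, and then $V^a=E\max\{1,|Y|\}^{4k/d}$. So $4k/d$ moments suffice, and their size need not be known. Theorem 3(b) with $Q(u)=u^{-d/(4k)}$ shows that all moments of lower order together do not suffice. For bounded responses the condition is $\sum_j j^{2k/d-1}b_j<\infty$.

**Remark 2.** For $d=1$, $Q=1$ and $b=0$, Theorem 3(a) gives the rate $J^{2/(2k+1)}n^{-2k/(2k+1)}$ of Kohler (2000). Here the constant is free of the design, and no upper limit on $k$ is prescribed. We do require a known bound for $m$ on the whole cube. It has been scaled to one.

**Remark 3.** The errors $Y_i-m(X_i)$ are centered given $X_i$, but they need not be martingale differences. The lower bounds for dependent data use this freedom. Adaptation to $k$ and $J$ is proved under $\beta$–mixing only.

## 4 Proofs of the main results

Note first that $\rho(N)\le\lambda$ if $\Psi(N\lambda)\le\lambda$, and that $\rho(N)\ge\lambda$ if and only if $\Psi(N\lambda)\ge\lambda$. It follows that $\rho$ is nonincreasing and that
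$$\rho(N/M)\le M\rho(N)\ \ (M\ge1),\qquad \rho(N)\le(V/N)^{a/(a+1)},\qquad\rho(n)\ge\max\{1/n,b_n\}.\tag{2}$$
The second bound uses $\Psi(s)\le(V/s)^a$. The third uses $\Psi(1)\ge1$ and the fact that $G_s\ge1$ on $(0,b_n)$ when $s\le n$.

### 4.1 The upper bound in Theorem 1

For $T\ge1$ put $\|f\|_T^2=\int f^2dx+T^{-2k}J_k^2(f)$. The design enters only through the following lemma.

**Lemma 1** *Let $T\in\{1,2,4,\dots\}$, $\lambda>0$, and let $\mu$ be any probability measure on the cube. Then $\|f\|_\infty\le c_5T^{d/2}\|f\|_T$ for $f\in W_k$. Let $H$ be $W_k$ with the Hilbert norm $\|f\|_H^2=\|f\|^2+\lambda\|f\|_T^2$, and define $\phi(x)\in H$ by*
$$\langle f,\phi(x)\rangle=(\lambda/T^d)^{1/2}f(x)\qquad(f\in H).$$
*Then*
$$\sup_x\|\phi(x)\|_H^2\le c_6,\qquad\int\|\phi\|_H^{2r}\,d\mu\le c_6\lambda .$$

Tails and dependence enter through the next lemma. Put
$$\nu_n(g)=\frac1n\sum_{i=1}^nY_ig(X_i)-EYg(X),\qquad\nu_n^0(g)=\frac1n\sum_{i=1}^ng(X_i)-Eg(X).$$

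**Lemma 2** *Assume (1), and let $s>0$ and $\Psi(s)\le\lambda<1$. Let $\phi$ be a measurable map from the cube into a separable Hilbert space $H$ such that, for some $K\ge1$,*
$$\|\phi\|_H^2\le K,\qquad\int\|\phi\|_H^{2r}\,d\mu\le K\lambda .$$

*(a) There are random variables $A,B\ge0$ with $EA^2\le cKs\lambda/n$ and $EB\le c\lambda$ such that almost surely, for all $e\in H$ and $g=\langle e,\phi(\cdot)\rangle$,*
$$|\nu_n(g)|+|\nu_n^0(g)|\le A\|e\|_H+B\|g\|_\infty .\tag{3}$$

*(b) Suppose (1) holds only with $\alpha(j)$ in place of $\beta(j)$. Let $H'$ be a separable Hilbert space of continuous functions with $\|\cdot\|_\infty\le\|\cdot\|_{H'}$. Then (a) holds for those $g$ which lie in $H'$, with $\|g\|_{H'}$ in place of $\|g\|_\infty$.*

If $f$ has a sum of squared residuals no larger than that of $g$, then expanding the squares gives
$$\|f-m\|^2-\|g-m\|^2\le2\nu_n(f-g)-\nu_n^0(f^2-g^2).\tag{4}$$

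Put $N=n/J^{d/k}$, $\lambda=\rho(N)$ and $s=N\lambda$. The error never exceeds $4$, so we may assume $\lambda<1$. Let $T$ be a power of two with $J\le T^k\le2^kJ$, and let $f=m_{n,(k,J)}$.

For a derivative $\partial$ of order $1\le i\le k$, the Gagliardo–Nirenberg inequality (Nirenberg (1959)) states
$$\|\partial g\|_{L_{2k/i}(dx)}\le c\|g\|_\infty^{1-i/k}\big(\|g\|_\infty+J_k(g)\big)^{i/k}\qquad(g\in W_k).$$
With Leibniz' rule and Hölder's inequality it gives $J_k(g^2)\le cJ$ for $g\in\mathcal F(k,J)$. Also $|f^2-m^2|\le2|f-m|$. Hence both $g=f-m$ and $g=f^2-m^2$ satisfy
$$\|g\|_\infty\le2,\qquad\|g\|_T\le c,\qquad\|g\|_H^2\le c\big(\|f-m\|^2+\lambda\big).$$

Apply Lemma 2 to the map $\phi$ of Lemma 1, with $e=(T^d/\lambda)^{1/2}g$. By (4),
$$\|f-m\|^2\le cA(T^d/\lambda)^{1/2}\big(\|f-m\|^2+\lambda\big)^{1/2}+cB .$$
Consequently
$$\|f-m\|^2\le\lambda+cT^dA^2/\lambda+cB .\tag{5}$$
Since $T^ds/n\le2^d\lambda$, the right-hand side has expectation at most $c\lambda$.

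For $\mathcal D_\alpha$ use Lemma 2(b) with $\|\cdot\|_{H'}=c_5T^{d/2}\|\cdot\|_T$. This multiplies the last term of (5) by $cT^{d/2}\le cJ^{d/(2k)}$. □

### 4.2 The lower bound in Theorem 1

Fix a smooth function $\psi$ with compact support in $(0,1)^d$, with $0\le\psi\le1$, and equal to $1$ at the center. Put
$$z_0=2^{-d(2k+1)},\qquad\varepsilon=\min\{1/J_k(\psi),\ z_0/8\}.$$

A *cell* is a triple $(C,U,w)$. Here $C$ is a dyadic cube, $U\subseteq(0,1)$ is a Borel set of positive measure, and $w:U\to[0,\infty)$ is measurable with
$$\int_Uw\,du=|U|,\qquad\delta w\le Q/2\ \text{ on }U,\qquad\text{where }\delta=\varepsilon|C|^{a/2}.$$
The *weight* of the cell is $\delta^2|U|$, and its *information* is $\delta^2\int_Uw^2/R\,du$. Cells are called *disjoint* if their cubes are pairwise disjoint and their sets $U$ are pairwise disjoint.

**Lemma 3** *Let $T\in\mathbb N$ and a finite or countable family of disjoint cells be given. There are processes $P_\omega\in\mathcal D(k,T^k,Q,b)$, indexed by the points $\omega$ of a probability space and with regression functions $m_\omega$, which have the following property.*

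*Let $n\ge1$, and suppose that finitely many of the cells, of total weight $\Delta$, each have information at most $T^d/n$. Then for every estimate $m_n$ the set*
$$\{\omega:\ E_\omega\|m_n-m_\omega\|^2\ge\Delta/400\}$$
*has probability at least $1/100$.*

Put $T=\lfloor J^{1/k}\rfloor$, $N=n/J^{d/k}$, $\lambda=\min\{1/2,\rho(N)\}$ and $s=N\lambda$. Then $\Psi(s)\ge\lambda$ and $T^d/n\ge2^{-d}/N\ge\varepsilon/N$. It is therefore enough to find disjoint cells, each of information at most $\varepsilon/N$, with total weight at least $c\lambda$. Write $G=G_s$ and $\bar G=\lambda^{-1}\int_0^\lambda G\,du$.

*Case 1: $\bar G\ge z_0/4$.* Take $C=[0,1]^d$, $U=(0,\lambda)$ and $w=G/\bar G$. This is a cell, because $G\le Q$ and $\varepsilon/\bar G\le1/2$. Its weight is $\varepsilon^2\lambda$. Since $G/R\le1/s$, its information is at most
$$\frac{\varepsilon^2\lambda}{s\bar G}\le\frac\varepsilon N .$$

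*Case 2: $\bar G<z_0/4$.* As $G$ is nonincreasing and $Q\ge1$, we have $R/s=G<z_0/4$ on $S=(\lambda,1)$. Moreover
$$\int_S(R/s)^a\,du\ge\Psi(s)-\lambda\bar G\ge\lambda/2\ge4^kz_0\lambda .$$
Apply Lemma 4 of the appendix to a dyadic cube of volume $z_0$. It yields disjoint cells of information at most $\varepsilon^2/N$ and total weight at least $\varepsilon^2z_0\lambda/2$. □

### 4.3 Proof of Theorem 2

Let $f,g$ be fixed functions bounded by $1$, and let $\hat g$ be one of them with the smaller sum of squared residuals on $Z_1,\dots,Z_n$. We claim that for $0<\eta\le1$,
$$E\|\hat g-m\|^2\le(1+\eta)\min\{\|f-m\|^2,\|g-m\|^2\}+c\rho(n)/\eta .\tag{6}$$

We may assume that $\lambda=\rho(n)<1$ and that $x=\|f-m\|^2-\|g-m\|^2\ge0$. Put $y=\|g-m\|^2$ and $D=\|f-g\|^2+\lambda$, so that $D\le2x+4y+\lambda$. The map
$$\phi=(\lambda/D)^{1/2}\,(f-g,\ f^2-g^2)$$
into $H=\mathbb R^2$ satisfies $\|\phi\|_H^2\le5$ and $\int\|\phi\|_H^2\,d\mu\le5\lambda$. So Lemma 2 applies with $K=5^r$ and $s=n\lambda$.

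By (3) and (4) there are $\tilde A,\tilde B\ge0$ with $E\tilde A^2+E\tilde B\le c\lambda$ such that, whenever $f$ is selected,
$$x\le\tilde AD^{1/2}+\tilde B\le\frac\eta8(2x+4y+\lambda)+\frac{2\tilde A^2}\eta+\tilde B .$$
On that event $x\le\eta y+\lambda+4\tilde A^2/\eta+2\tilde B$. This proves (6).

The pair $(f_j,g_{j+1})$ depends only on observations which precede the $j$th block by more than $n_j$ steps. The error lies in $[0,4]$. Treating the block as independent of these observations therefore changes $E\|g_j-m\|^2$ by at most $4b_{n_j}\le4\rho(n_j)$.

Since $n_j\ge n/(16j^2)$ for $j\le j_n$, (2) gives $\rho(n_j)\le16j^2\rho(n)$. From (6) with $\eta=j^{-2}$ we obtain
$$E\|g_j-m\|^2\le(1+j^{-2})\min\{E\|f_j-m\|^2,\ E\|g_{j+1}-m\|^2\}+cj^4\rho(n).$$
As $\prod_j(1+j^{-2})<4$, iteration gives
$$E\|m_n^*-m\|^2\le4E\|f_j-m\|^2+cj^5\rho(n)\qquad(j\le j_n).$$
This also holds for $j>j_n$, because then $\rho(n)\ge1/n>1/(8j^2)$.

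Finally choose $j$ with $\mathcal F_j=\mathcal F(k,2^t)$ and $J\le2^t<2J$. Then $j\le c(1+\log J)^2$. Theorem 1 and (2) give $E\|f_j-m\|^2\le c\rho(n/J^{d/k})$. □

### 4.4 Proof of Theorem 3

Part (a) follows from Theorem 2, (2) and $(1+\log J)^{10}\le cJ^{2d/(2k+d)}$.

For (b) take disjoint dyadic cubes $C^{(i)}$ of volumes $z_i=2^{-di}$, $i\ge1$. Since $V=\infty$ and $R$ is bounded away from the origin, there are $1=u_0>u_1>\dots>0$ such that the intervals $S_i=(u_i,u_{i-1})$ satisfy
$$\int_{S_i}R^a\,du\ge4^k\,i^{a+1}z_i^{-a}.$$
For integers $n_1<n_2<\cdots$ put
$$\lambda_i=(i/z_i)\,n_i^{-a/(a+1)},\qquad s_i=n_i\lambda_i .$$
Then $\int_{S_i}(R/s_i)^a\,du\ge4^kz_i\lambda_i$. Choose $n_i$ so large that $R/s_i\le z_i/4$ on $S_i$.

Lemma 4 provides disjoint cells inside $C^{(i)}$ and $S_i$, each of information at most $1/n_i$, with total weight
$$\Delta_i\ge\tfrac12\varepsilon^2\,i\,n_i^{-a/(a+1)} .$$
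Apply Lemma 3 with $T=1$ to the union of these families. Each of the sets $\{\omega:E_\omega\|m_{n_i}-m_\omega\|^2\ge\Delta_i/400\}$ has probability at least $1/100$. Hence some $\omega$ belongs to infinitely many of them, and $P_\omega$ is the required process. □

### 4.5 Proof of Corollary 1

We have $u^{-\gamma}\le R(u)\le2u^{-\gamma}$. If $\gamma=0$, then $\Psi(s)\asymp s^{-a}$ as $s\to\infty$. Otherwise put $u_0=s^{-1/(\gamma-1/q)}$ and $u_1=s^{-1/\gamma}$. Then
$$\Psi(s)\asymp\int_0^{u_0}u^{-1/q}du+s^{-1}\int_{u_0}^{u_1}u^{-\gamma}du+s^{-a}\int_{u_1}^1u^{-a\gamma}du .$$
In the five ranges this has the orders
$$s^{-a},\qquad s^{-a}\log s,\qquad s^{-1/\gamma},\qquad s^{-1}\log s,\qquad s^{-(1-1/q)/(\gamma-1/q)} .$$
Solving $\lambda=\Psi(N\lambda)$ and applying Theorem 1 gives the table. □

## 5 Proof of Lemma 1

Put $\sigma=k-d/2$. For a cube $C$ of side $h$ let $\Pi_C$ be the orthogonal projection of $L_2(C,dx)$ onto the polynomials of degree less than $k$. We use the standard bounds
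$$\sup_C|f-\Pi_Cf|\le c_0h^\sigma J_k(f),\qquad\sup_C|\Pi_Cf|\le c_0h^{-d/2}\Big(\int f^2dx\Big)^{1/2}.\tag{7}$$
They follow by scaling from Sobolev's embedding, the Bramble–Hilbert lemma and the equivalence of norms on polynomials (Brenner and Scott (2008), Chapter 4). Taking $h=1/T$ proves $\|f\|_\infty\le c_5T^{d/2}\|f\|_T$, and hence $\|\phi\|_H\le c_5$.

*Step 1: local approximation of $\phi$.* Say that a dyadic cube has *level* $l$ if its side is $2^{-l}/T$. For such a cube $C$ define $p_C(x)\in H$ by
$$\langle f,p_C(x)\rangle=(\lambda/T^d)^{1/2}\,\Pi_Cf(x).$$
This is an $H$–valued polynomial of degree less than $k$. Its values lie in a subspace $H_C$ of dimension at most $k^d$. From (7) and $J_k(f)\le T^k\lambda^{-1/2}\|f\|_H$ we get
$$\|\phi(x)-p_C(x)\|_H\le c_02^{-l\sigma}\qquad(x\in C).\tag{8}$$

Let $P_C$ be the orthogonal projection of $H$ onto $H_C$. Every unit vector $e\in H$ satisfies $\int\langle e,\phi\rangle^2d\mu=(\lambda/T^d)\|e\|^2\le\lambda/T^d$. Summing over an orthonormal basis of $H_C$ gives
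$$\int\|P_C\phi\|_H^2\,d\mu\le k^d\lambda/T^d.\tag{9}$$

*Step 2: level sets.* Let $\Lambda>\max\{c_5,2c_0\}$ be a constant, to be fixed in Step 3. The sets
$$S_l=\{x:\ \Lambda2^{-l\sigma}\le\|\phi(x)\|_H<\Lambda2^{-(l-1)\sigma}\},\qquad l\ge1,$$
partition $\{\phi\ne0\}$. Let $\Omega_l$ be the union of the cubes of level $l$ which meet $S_l$, and let $C$ be one of these cubes.

On $C\cap S_l$, (8) shows that the distance from $\phi$ to $H_C$ is at most $\|\phi\|_H/2$. Thus $\|\phi\|_H^2\le2\|P_C\phi\|_H^2$ there. Also $\|\phi\|_H^{2(r-1)}\le c2^{-ld}$ on $S_l$, because $2\sigma(r-1)=d$. By (9),
$$\int_{C\cap S_l}\|\phi\|_H^{2r}\,d\mu\le c\,2^{-ld}\lambda/T^d=c\lambda|C| .$$
Therefore
$$\int\|\phi\|_H^{2r}\,d\mu\le c\lambda\sum_{l\ge1}|\Omega_l| .\tag{10}$$

*Step 3: the sets $\Omega_l$ overlap little.* We show that $\Lambda$ and an integer $l_0$, depending only on $k$ and $d$, can be chosen so that
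$$\Big|C\cap\bigcup_{l'\ge l+l_0}\Omega_{l'}\Big|\le\frac{|C|}2\tag{11}$$
for every cube $C$ of level $l$ which meets $S_l$.

By (8), $M=\sup_C\|p_C\|_H\ge\Lambda2^{-l\sigma}/2$. Choose a unit vector $e$ for which the real polynomial $p=\langle e,p_C\rangle$ has $\sup_C|p|=M$.

Let $y\in C\cap\Omega_{l'}$ with $l'\ge l+l_0$. The cube of level $l'$ containing $y$ lies in $C$ and contains a point $x\in S_{l'}$. By (8),
$$|p(x)|\le\Lambda2^{-(l'-1)\sigma}+c_02^{-l\sigma}\le2M\big(2^{-(l_0-1)\sigma}+c_0/\Lambda\big).$$
Equivalence of norms on polynomials gives $|p(y)-p(x)|\le c\,2^{-l_0}M$, with $c$ independent of $\Lambda$ and $l_0$.

By the multivariate Remez inequality (Brudnyi and Ganzburg (1973)) there is $c_7>0$ such that every nonzero polynomial $p$ of degree less than $k$ satisfies
$$\big|\{y\in C:\ |p(y)|\le c_7\sup\nolimits_C|p|\}\big|\le|C|/2 .$$
For $\Lambda$ and $l_0$ large enough, the two preceding bounds give $|p(y)|\le c_7M$. This proves (11).

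Now put $\Omega_l'=\Omega_l\setminus\bigcup_{l'\ge l+l_0}\Omega_{l'}$. By (11), $|\Omega_l|\le2|\Omega'_l|$. No point lies in more than $l_0$ of the sets $\Omega'_l$. Hence $\sum_l|\Omega_l|\le2l_0$, and the lemma follows from (10). □

## 6 Proof of Lemma 2

For random vectors in a separable Hilbert space write $\operatorname{Cov}(\xi,\xi')=E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle$. We use Lemma 2 of Merlevède, Peligrad and Utev (1997): if $\alpha$ is the strong mixing coefficient between $\sigma(\xi)$ and $\sigma(\xi')$, then
$$|\operatorname{Cov}(\xi,\xi')|\le18\int_0^\alpha Q_\xi Q_{\xi'}\,du .\tag{12}$$
It suffices to treat $\nu_n$, since the process $(X_i,1)$ satisfies the same assumptions.

*Step 1: truncation level and lag.* Write $G=G_s$. The set $\{u:\tau(u)Q(u)\le s\}$ is nonempty, for otherwise $G=Q$ and $\Psi(s)\ge1$. Let $u_0$ be its infimum, and put $M=Q(u_0)$ and $t=\tau(u_0)$. If $u_0=0$, these are understood as limits from the right.

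By right continuity $tM\le s$, and $b_t\le u_0$. We have $G=Q\ge1$ on $(0,u_0)$ and $G=R/s$ on $(u_0,1)$. Therefore
$$u_0M\le\int_0^{u_0}Q\,du\le\lambda,\qquad\min\{\tau,t\}\min\{Q,M\}^2\le sG .\tag{13}$$
Put $\bar Y_i=Y_iI_{[|Y_i|\le M]}$. Since $P[|Y|>M]\le u_0$, (13) gives $E|Y-\bar Y|\le\lambda$.

*Step 2: decomposition.* Let $E_i$ denote conditional expectation given $(Z_j)_{j\le i}$, computed from regular conditional distributions. Put
$$\xi_i=\bar Y_i\phi(X_i),\qquad D_i=\xi_i-E_{i-t}\xi_i,\qquad A=\Big\|\frac1n\sum_{i=1}^nD_i\Big\|_H .$$
Then
$$|\nu_n(g)|\le A\|e\|_H+\frac1n\sum_{i=1}^n\big|E_{i-t}[\bar Y_ig(X_i)]-E\bar Yg(X)\big|+\|g\|_\infty\Big(\frac1n\sum_{i=1}^n|Y_i-\bar Y_i|+\lambda\Big).$$
The last bracket has expectation at most $2\lambda$.

In case (a), the $i$th term of the middle sum is at most $2M\|g\|_\infty d_i$. Here $d_i$ is the total variation distance between the law of $Z_i$ and its conditional law given $(Z_j)_{j\le i-t}$. We have $2MEd_i\le2M\beta(t)\le2\lambda$.

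In case (b), let $\phi'(x)\in H'$ represent evaluation at $x$, so that $\|\phi'\|_{H'}\le1$. Put $\chi_i=E_{i-t}[\bar Y_i\phi'(X_i)]-E\bar Y\phi'(X)$. The $i$th term is at most $\|g\|_{H'}\|\chi_i\|_{H'}$. With the convention $0/0=0$, (12) gives
$$E\|\chi_i\|_{H'}=\operatorname{Cov}\big(\chi_i/\|\chi_i\|_{H'},\ \bar Y_i\phi'(X_i)\big)\le18Mb_t\le18\lambda .$$

In both cases we obtain a variable $B$ with $EB\le c\lambda$.

*Step 3: the bound for $A$.* For $j\ge t$ we have $E\langle D_0,D_j\rangle=0$. For $0\le j<t$,
$$E\langle D_0,D_j\rangle=E\langle\xi_0,D_j\rangle=\operatorname{Cov}(\xi_0,\xi_j)-\operatorname{Cov}(E_{j-t}\xi_0,\xi_j).$$
Set $b_0=1$. By (12) the two covariances are bounded in absolute value by $18\int_0^{b_j}Q_{\xi_0}^2\,du$ and $18u_0KM^2$. Summing over $j$ gives
$$nEA^2\le36\int_0^1\min\{\tau,t\}\,Q_{\xi_0}^2\,du+36Ktu_0M^2 .$$
The last term is at most $36Ks\lambda$.

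Put $\kappa=Q_{\phi(X)}^2$. Then $\kappa\le K$, $\int_0^1\kappa^r\,du\le K\lambda$, and
$$Q_{\xi_0}^2(u)\le\min\{Q(u/2),M\}^2\,\kappa(u/2).$$
Since $\tau(u)\le\tau(u/2)$, (13) yields
$$\int_0^1\min\{\tau,t\}\,Q_{\xi_0}^2\,du\le2s\int_0^1G\kappa\,du .$$
Where $G>1$ we use $G\kappa\le KG$. Where $G\le1$ we use Young's inequality $G\kappa\le G^a+\kappa^r$. Hence $\int_0^1G\kappa\,du\le K\Psi(s)+K\lambda\le2K\lambda$. Altogether $nEA^2\le180Ks\lambda$. □

**Remark 4.** Suppose that $\mu$ has a density bounded away from zero, and allow constants to depend on this bound and on $J$. Then (7) with $h\asymp\lambda^{1/(2k)}$ gives $\|\phi\|_H^2\le c\lambda^{1-1/a}$ for $\lambda\le1$. Applying (12) directly to $Y_i\phi(X_i)$ and to $\phi(X_i)$ gives (3) with $B=0$ and
$$EA^2\le c\,\lambda^{1-1/a}\,n^{-1}\int_0^1R\,du .$$
With $\lambda=n^{-a/(a+1)}$, (5) yields Stone's rate whenever $R$ is integrable. Allowing every design thus raises the power of $R$ in the condition from $1$ to $2k/d$.

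## 7 Proof of Lemma 3

*Step 1: the regression functions.* Denote the cells by $(C_j,U_j,w_j)$, and put $\delta_j=\varepsilon|C_j|^{a/2}$ and $U=\bigcup_jU_j$. Divide $[0,1]^d$ into $T^d$ congruent cubes, indexed by $l$. Let $C_{jl}$ be the image of $C_j$ under the scaling of $[0,1]^d$ onto the $l$th cube. Let $x_{jl}$ be its center, and let $\psi_{jl}$ be $\psi$ rescaled to $C_{jl}$.

For independent uniform signs $\omega=(\omega_{jl})$ define
$$m_\omega=\sum_{j,l}\omega_{jl}\,\delta_j\,\psi_{jl}.$$
The supports are disjoint, so the series converges in $W_k$ and
$$\|m_\omega\|_\infty\le1,\qquad J_k^2(m_\omega)=\varepsilon^2T^{2k}J_k^2(\psi)\sum_j|C_j|\le T^{2k}.$$
Also $m_\omega(x_{jl})=\omega_{jl}\delta_j$ and $m_\omega(0)=0$.

*Step 2: the process.* Take a Poisson process of points $(i,u)\in\mathbb Z\times U$, with intensity $du/(2\tau(u))$ for each $i$. We say that the point $(i,u)$ is *born* at time $i$, has *type* $u$, and is *alive* at the times $i,\dots,i+\tau(u)-1$.

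Each point receives an independent mark. For type $u\in U_j$ the mark is $(x_{jl},\pm Q(u))$, where $l$ is uniformly distributed and the two signs have probabilities
$$\frac{1\pm\omega_{jl}\zeta(u)}2,\qquad\zeta(u)=\frac{\delta_jw_j(u)}{Q(u)}\le\frac12 .$$
If exactly one point is alive at time $i$, let $Z_i$ be its mark. Otherwise let $Z_i=(0,0)$. This defines a stationary process $P_\omega$.

The types of the points alive at a given time form a Poisson process of intensity $du/2$ on $U$. So the probability that exactly one point is alive and has its type in $du$ is $p\,du$, where $p=\frac12e^{-|U|/2}\in[\frac14,\frac12]$. Consequently $P[|Y|>Q(u)]\le u$, and
$$\mu(\{x_{jl}\})=\frac{p|U_j|}{T^d},\qquad E(Y|X=x_{jl})=\frac{\omega_{jl}}{|U_j|}\int_{U_j}Q\zeta\,du=\omega_{jl}\delta_j .$$
Since $Y=0$ when $X=0$, the function $m_\omega$ is a version of the regression function.

To bound $\beta(j)$, replace the marked points born at times $\le0$ by an independent copy. The new sequence has the law $P_\omega$ and is independent of $(Z_i)_{i\le0}$. It agrees with the old one from time $j$ on, unless a removed or an added point is alive at time $j$. Hence
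$$\beta(j)\le2\int_U\frac{(\tau-j)_+}{2\tau}\,du\le|\{\tau>j\}|\le b_j .$$
Thus $P_\omega\in\mathcal D(k,T^k,Q,b)$.

*Step 3: testing one sign.* The sample is a function of the marked points alive at some time in $\{1,\dots,n\}$. Their types have the finite intensity $(n+\tau-1)\,du/(2\tau)$. Reversing $\omega_{jl}$ changes only the law of the signs in the marks located at $x_{jl}$.

Let the $j$th cell have information at most $T^d/n$. Since $\log\frac{1+\zeta}{1-\zeta}\le4\zeta$, the Kullback–Leibler divergence between the two laws of the sample is at most
$$\frac1{T^d}\int_{U_j}\frac{n+\tau-1}{2\tau}\,\zeta\log\frac{1+\zeta}{1-\zeta}\,du\ \le\ \frac{2n}{T^d}\,\delta_j^2\int_{U_j}\frac{w_j^2}R\,du+\frac12\ \le\ \frac52 .$$
The two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov (2009), Lemma 2.6), which here exceeds $1/25$. Let $\hat\omega_{jl}$ be $1$ if $m_n(x_{jl})\ge0$ and $-1$ otherwise. Then the average of $P_\omega[\hat\omega_{jl}\ne\omega_{jl}]$ over $\omega$ is at least $1/50$.

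*Step 4: conclusion.* With $j$ running over the given finite set of cells, put
$$e(\omega)=\frac1{\Delta T^d}\sum_{j,l}\delta_j^2|U_j|\,P_\omega[\hat\omega_{jl}\ne\omega_{jl}] .$$
Then $0\le e\le1$, and $e$ has mean at least $1/50$. So $e\ge1/100$ with probability at least $1/100$.

A wrong sign at $x_{jl}$ contributes at least $\delta_j^2\mu(\{x_{jl}\})$ to the error. Therefore $E_\omega\|m_n-m_\omega\|^2\ge\Delta e(\omega)/4$, and the lemma follows. □

## Appendix

## A Packing cells into a cube

**Lemma 4** *Let $S\subseteq(0,1)$ be a Borel set, let $s,\lambda>0$, and let $C$ be a dyadic cube of volume $z$. Assume that*
$$R/s\le z/4\ \text{ on }S,\qquad\int_S(R/s)^a\,du\ge4^kz\lambda .$$
*Then there are finitely many disjoint cells $(C_j,U_j,w_j)$ with $C_j\subseteq C$ and $U_j\subseteq S$, each of information at most $\varepsilon^2\lambda/s$, whose total weight is at least $\varepsilon^2z\lambda/2$.*

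**Proof.** For the numbers $v\le z/4$ of the form $2^{-dl}$ put
$$S_v=\{u\in S:\ v\le R(u)/s<2^dv\}.$$
These sets partition $S$. Only finitely many are nonempty, because $R\ge1$.

From $S_v$ cut $\lfloor|S_v|v^{a-1}/\lambda\rfloor$ disjoint sets of measure $\lambda v^{1-a}$, and give each of them the label $v$. Since $2^{da}=4^k$, the sum of all labels is at least
$$\frac1\lambda\sum_v|S_v|v^a-\sum_vv\ \ge\ z-\frac z2=\frac z2 .$$
Each label is at most $z/4$. After discarding some sets we are therefore left with sets $U_j$ whose labels $v_j$ satisfy $z/2\le\sum_jv_j\le z$.

Place disjoint dyadic cubes $C_j$ of volumes $v_j$ in $C$, in order of decreasing size. This is possible because, at each step, the unused part of $C$ is a nonempty union of dyadic cubes of the current size.

Take $w_j=1$. As $\delta_j\le\varepsilon\le Q/2$, each triple is a cell. Its weight is $\varepsilon^2v_j^a|U_j|=\varepsilon^2\lambda v_j$, so the total weight is at least $\varepsilon^2z\lambda/2$. Since $R\ge sv_j$ on $U_j$, its information is at most $\varepsilon^2\lambda/s$. □
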